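# A short proof of efficiency for cross-fitted optimal instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why is linear IV with a cross-fitted, partially linear optimal instrument efficient? Chen, Chen and Lewis (2024) prove that it is, taking the efficiency bound from the general theory of sequential moment restrictions. We give a short proof of their theorem that includes the bound and uses only elementary probability. The least favorable submodel is written down directly: we tilt the data distribution linearly, then cancel the remaining error in the moment restrictions with a negligible mass of outliers. A single triangle inequality handles the variance estimator, so the third- and fourth-moment conditions of the original theorem can be dropped. We also show that a conditional variance in its statement must be read as a conditional second moment.

Keywords: Linear instrumental variables, semiparametric efficiency, cross-fitting

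## 1. Introduction

Two-stage least-squares is usually run with covariates that enter linearly. Chen, Chen and Lewis (2024), henceforth CCL, justify this practice by assuming that the structural error has mean zero given the instrument and is uncorrelated with the covariates. Their main result, Theorem 3.2, concerns IV with a cross-fitted instrument that is linear in the covariates. If this instrument converges in mean square, however slowly, then the estimator is asymptotically normal and the usual standard errors are valid. If the limit is the optimal instrument, the estimator attains the semiparametric efficiency bound given in their Theorem 3.1.

However, the hardest step lies outside their paper, since the bound is quoted from Chamberlain (1992). The difficulty in proving such a bound is to find nearby distributions that move the parameter while satisfying every moment restriction exactly. Chamberlain (1987) does this through finitely supported approximations to the data distribution. Hristache and Patilea (2011) characterize the tangent space, which requires an auxiliary assumption and a proof that bounded scores are dense in it. Ai and Chen (2012) treat sequential restrictions that contain unknown functions. Closest to our strategy is Sueishi (2016), who derives the bound for a conditional moment restriction from an explicit least favorable submodel. Sueishi (2026) builds submodels for unconditional restrictions by truncation and exponential tilting, with a multiplier chosen to solve the moment equations.

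This paper shows that in the linear model no equation needs to be solved. A linear tilt of size $t$ already satisfies the restrictions up to an error $o(t)$. Outliers of total mass $o(t^2)$ can cancel that error exactly, and this mass is too small to affect the score. The conditional and unconditional restrictions are repaired together, with no discrete approximation, tangent-space characterization, or multiplier. That rare outliers can move a mean at little statistical cost is the observation behind the impossibility theorem of Bahadur and Savage (1956). We use it constructively, with outliers small enough to leave second moments unchanged in the limit.

We also shorten the proof for the variance estimator. CCL replace the estimated residual and the two estimated instruments one at a time, using fourth moments. We compare the estimated and true moment vectors once, in the empirical norm. Such comparisons are familiar from Chernozhukov *et al.* (2018), and here the root-$N$ rate of the estimator makes higher moments unnecessary. For asymptotic equivalence with the oracle, we keep CCL's own short argument.

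Section 2 sets up the model and defines the bound. Section 3 states the two theorems and explains the argument. Section 4 gives two examples that delimit the hypotheses. Appendix A contains the proofs.

## 2. Linear IV setup

Let $(Y_i,W_i,X_i,Z_i)$, $i\le N$, be i.i.d. draws from $P$ with finite second moments. Write $\mathbf D=[1,W',X']'$, $\mathbf Z=[Z',X']'$, and $U=Y-\mathbf D'\theta_0$. We use $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm. A function is *partially linear* if it has the form $g(Z)+\gamma'X$. This term and the next apply to vectors coordinatewise.

**Definition 2.1.** A random variable $R$ is *partially mean-zero* if $R$ and $RX$ are integrable, $\mathbb E[R\mid Z]=0$, and $\mathbb E[RX]=0$.

CCL's model, their equation (5), says that $U$ is partially mean-zero. For any partially mean-zero $R$,

$$\mathbb E[Rf]=0\quad\text{whenever $f$ is partially linear and $Rf$ is integrable.}\tag{1}$$

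Indeed, $Rg(Z)=Rf-R\gamma'X$ is then integrable, and we may condition on $Z$.

**2.1. The optimal instrument.** Following Chamberlain (1992) and CCL, let $\mu=\mathbb E[\mathbf D\mid Z]$, $\sigma^2=\mathbb E[U^2\mid Z]$, and

$$\tilde X=X-\frac{\mathbb E[U^2X\mid Z]}{\sigma^2},\qquad \Sigma=\mathbb E[U^2\tilde X\tilde X'],\qquad B=\mathbb E[\mathbf D\tilde X']\Sigma^{-1}.$$

The optimal instrument, the candidate score, and the candidate information are

$$\Upsilon^\star=\frac{\mu}{\sigma^2}+B\tilde X,\qquad S=U\Upsilon^\star,\qquad J=\mathbb E\left[\frac{\mu\mu'}{\sigma^2}\right]+B\Sigma B'.$$

CCL's bound is $V^\star=J^{-1}$. (Their display has $U_i$ for $U_i^2$ in $\Sigma$; their proof has the square.) We require only that the moment functions have finite variance and that these formulas make sense.

**Assumption 2.1.** *$UX$ is square-integrable, $\sigma^2>0$ almost surely, $\mathbf D\tilde X'$ is integrable, $\Sigma$ is invertible, and $J$ is finite.*

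When $UX$ is square-integrable, so is $U\tilde X$, by the conditional Cauchy–Schwarz inequality. Finiteness of $J$ is then equivalent to square-integrability of $S$. The formula for $\Upsilon^\star$ enters our proofs through the following lemma.

**Lemma 2.2.** *Under Assumption 2.1, $\mathbf D-US$ is partially mean-zero and $\mathbb E[SS']=J$. If $\Upsilon^\star\mathbf D'$ is integrable, its mean is also $J$.*

**2.2. The efficiency bound.** As usual, the bound is the largest Cramér–Rao bound over regular submodels (Newey, 1990; van der Vaart, 1998, Chapter 25). CCL leave the regularity conditions implicit, so we spell them out. The symbol $U$ always means $Y-\mathbf D'\theta_0$, and $\mathbb E_t$ is expectation under $P_t$.

**Definition 2.3.** A *regular path* with velocity $h$ and score $s\in L^2(P)$ is a family $(P_t,\theta_t)$, for small $t>0$, such that $Y-\mathbf D'\theta_t$ is partially mean-zero under $P_t$ and, as $t\downarrow0$:

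(a) $\theta_t=\theta_0+th+o(t)$.

(b) $\int\big[(\sqrt{dP_t}-\sqrt{dP})/t-\tfrac12s\sqrt{dP}\big]^2\to0$.

(c) The second-moment matrix of $(Y,\mathbf D,Z,UX)$ under $P_t$ converges to its value under $P$.

A symmetric matrix $V$ is the *efficiency bound* if, for every $c$, the number $c'Vc$ is the supremum of $(c'h)^2/\mathbb E[s^2]$ over regular paths with nonzero score.

Condition (c) is the usual continuity of second moments. Some such condition is needed, since otherwise rare outliers could move $\theta$ with zero score.

## 3. Efficiency, estimation, and inference

**3.1. Efficiency.** We number the two theorems as CCL do.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $J$ is invertible. For every $h$ there is a regular path with velocity $h$ and score $h'S$, and the efficiency bound is $V^\star=J^{-1}$. If $\Upsilon^\star\mathbf D'$ is integrable, the IV estimator $\hat\theta_N^\star$ with instrument $\Upsilon^\star$ satisfies $\sqrt N(\hat\theta^\star_N-\theta_0)\xrightarrow{d}\mathcal N(0,V^\star)$.*

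To see where the path comes from, put $s=h'S$ and $d=h'\mathbf D$. Move the parameter to $\theta_0+th$ and reweight $P$ by $1+ts$. The weighted residual is

$$(1+ts)(U-td)=\big[U-t(d-sU)\big]-t^2sd.$$

By Lemma 2.2 the bracket is partially mean-zero, so the restrictions hold to first order. After truncating $s$ to make the weights positive, we are left with an error of size $t\delta$, where $\delta\to0$. We cancel it by adding mass $t^2\delta$ at residuals of size $1/t$. This adds $O(t^2\delta)$ to the total variation distance, which preserves (b), and $O(\delta)$ to the second moments, which preserves (c).

**3.2. Estimation and inference.** Split the sample into a fixed number $K$ of folds. For each fold, fit a partially linear instrument of dimension $\dim\mathbf D$ on the other folds. Let $\hat\Upsilon_i$ be its value at $\mathbf Z_i$ for $i$ in the held-out fold. Define

$$\hat G=\frac1N\sum_i\hat\Upsilon_i\mathbf D_i',\qquad \hat\theta_N=\hat G^{-1}\frac1N\sum_i\hat\Upsilon_iY_i,\qquad \hat\Omega=\frac1N\sum_i(Y_i-\mathbf D_i'\hat\theta_N)^2\hat\Upsilon_i\hat\Upsilon_i'.$$

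Inverses of singular sample matrices may be defined arbitrarily.

**Theorem 3.2.** *Assume that, for some partially linear $\Upsilon_0$:*

*(i) $r_N\equiv\max_i\|\hat\Upsilon_i-\Upsilon_0(\mathbf Z_i)\|_2\to0$, where the norm also averages over the training data.*

*(ii) $\mathbb E[U^2\mid\mathbf Z]\le M$ for a constant $M$, and $\Omega=\mathbb E[U^2\Upsilon_0\Upsilon_0']$ is finite.*

*(iii) $G=\mathbb E[\Upsilon_0\mathbf D']$ exists and is invertible.*

*Let $\hat\theta_{0,N}$ be the IV estimator with instrument $\Upsilon_0$, and let $V=G^{-1}\Omega(G')^{-1}$. Then:*

*(1) $\sqrt N(\hat\theta_N-\hat\theta_{0,N})\xrightarrow{p}0$, and both $\sqrt N(\hat\theta_N-\theta_0)$ and $\sqrt N(\hat\theta_{0,N}-\theta_0)$ converge in distribution to $\mathcal N(0,V)$.*

*(2) If $\Upsilon_0=\Upsilon^\star$, then $V$ is the efficiency bound $V^\star$.*

*(3) $\hat V_N=\hat G^{-1}\hat\Omega(\hat G')^{-1}\xrightarrow{p}V$.*

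CCL also assume a third moment for $U\Upsilon_0$ and, in part (3), fourth moments for $\mathbf D$ and the estimated instrument. Neither is needed.

**Remark 3.3** (The conditional moment in (ii))**.** CCL print the first half of (ii) as $\mathrm{Var}(U\mid\mathbf Z)\le M$. Their proof uses $\mathbb E[U^2\mid\mathbf Z]\le M$, which is also the hypothesis in the earlier version of their paper (Chen, Chen and Lewis, 2021, Assumption 1). The two differ because the model allows $\mathbb E[U\mid Z,X]\neq0$. Section 4.1 shows that part (1) is false under the printed wording.

## 4. Two examples

The proofs do not depend on this section.

**4.1. A bounded conditional variance is not enough.** Let $Z$ be standard exponential and $X$ an independent standard normal. Set $W=Z$, $\theta_0=0$, and $Y=U=Z(X^2-1)$. Then $U$ is partially mean-zero, all moments are finite, and $\mathrm{Var}(U\mid\mathbf Z)=0$. Take $\Upsilon_0=\mathbf D$, and form the estimated instrument by adding

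$$\Delta_N(Z)=\ell^{-1}e^{\ell/2}\,\mathbb 1(Z>\ell),\qquad \ell=\tfrac12\log N,$$

to its first coordinate. Since $r_N=1/\ell\to0$, all of CCL's printed hypotheses for part (1) hold. However,

$$\mathbb E[\Delta_N^2U^2]=2\ell^{-2}\,\mathbb E[(\ell+Z)^2]\to2,\qquad \mathbb E[\Delta_N^4U^4]=O(\sqrt N).$$

Lyapunov's theorem gives $N^{-1/2}\sum_i\Delta_N(Z_i)U_i\xrightarrow{d}\xi\sim\mathcal N(0,2)$. We still have $\hat G\xrightarrow{p}G$, so $\sqrt N(\hat\theta_N-\hat\theta_{0,N})\xrightarrow{d}G^{-1}[\xi,0,0]'$, which is not zero.

**4.2. Reweighting alone is not enough.** Our paths may leave the support of $P$, as the model permits. Without further assumptions this is unavoidable. Take no treatment or covariates, so that $\mathbf D=1$, and let $Z\sim\mathrm{Unif}(0,1)$. Given $Z$, let $Y=\pm e^{1/Z}$ with probability $e^{-2/Z}/2$ each, and $Y=0$ otherwise. Then $\theta_0=0$ and $\sigma^2=J=1$.

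Suppose a path in the model has $P_t\ll P$ and satisfies (a) and (b) with $h\ne0$. Since $Y^2=e^{1/Z}|Y|$, we have $\mathbb E_t[Y^2\mid Z]\ge e^{1/Z}|\theta_t|$. By (b), $P_t(Z\le\sqrt t)\ge\sqrt t-O(t)$. Hence

$$\mathbb E_t[Y^2]\ge|\theta_t|\,e^{1/\sqrt t}\big(\sqrt t-O(t)\big)\to\infty,$$

so the path violates (c).

## 5. Conclusion

The efficiency of CCL's estimator rests on the fact that $\mathbf D-U^2\Upsilon^\star$ is partially mean-zero. This fact makes a linear tilt satisfy the model to first order, and a negligible mass of outliers makes it satisfy the model exactly. The estimation and inference claims then follow from bounds on first and second moments.

## Appendix A. Proofs

**Lemma 2.2** (restated)**.** *$\mathbf D-US$ is partially mean-zero, $\mathbb E[SS']=J$, and $\mathbb E[\Upsilon^\star\mathbf D']=J$ when this mean exists.*

*Proof.* By construction, $\mathbb E[U^2\tilde X\mid Z]=0$. Since $S=U\mu/\sigma^2+BU\tilde X$, it follows that

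$$\mathbb E[SS']=J,\qquad \mathbb E[US\mid Z]=\mu,\qquad \mathbb E[US\tilde X']=B\Sigma=\mathbb E[\mathbf D\tilde X'].$$

Thus $R=\mathbf D-US$ has $\mathbb E[R\mid Z]=0$ and $\mathbb E[R\tilde X']=0$. As $RX'$ is integrable and $X-\tilde X$ is a function of $Z$, we also have $\mathbb E[RX']=0$. The last claim is (1) with $f=\Upsilon^\star$. □

**Theorem 3.1** (restated)**.** *Each $h$ is the velocity of a regular path with score $h'S$. The efficiency bound is $J^{-1}$, and $\hat\theta_N^\star$ attains it when $\Upsilon^\star\mathbf D'$ is integrable.*

*Proof.* Fix $h$, and let $s=h'S$, $d=h'\mathbf D$, and $\theta_t=\theta_0+th$. By (1), $\mathbb E[s]=0$. By Lemma 2.2, $d-sU$ is partially mean-zero.

*Step 1: Tilt.* Let $s_t$ be $s\,\mathbb 1(|s|\le t^{-1/2},\ \sigma\le m_t)$ minus its mean, where $m_t\to\infty$. Then $\|s_t-s\|_2\to0$ and $\|ts_t\|_\infty\to0$. Using $\mathbb E[U\mid Z]=0$, $\mathbb E[sU\mid Z]=h'\mu$, and the conditional Cauchy–Schwarz inequality,

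$$\big\|\mathbb E[(s_t-s)U\mid Z]\big\|_2\le\big\|h'\mu\,\mathbb 1(\sigma>m_t)\big\|_2+m_t\big\|s\,\mathbb 1(|s|>t^{-1/2})\big\|_2 .$$

Choose $m_t$ to grow slowly enough that the right side tends to zero. For small $t$, $dQ_t=(1+ts_t)\,dP$ is a probability measure, and

$$(1+ts_t)(Y-\mathbf D'\theta_t)=\big[U-t(d-sU)\big]+t\rho_t,\qquad \rho_t=(s_t-s)U-ts_td.\tag{2}$$

The bracket is partially mean-zero under $P$. Put $a_t(Z)=\mathbb E[\rho_t\mid Z]$ and $b_t=\mathbb E[\rho_tX]$. The three limits above, with $UX,d,X\in L^2(P)$, give

$$\delta_t\equiv\|a_t\|_2+\|b_t\|+t\to0.$$

*Step 2: Repair.* Define a law $C_t$ as follows. Draw $(W,Z)$ from $P$, independently draw the coordinates of $X$ as independent fair signs, and set

$$Y=\mathbf D'\theta_t-\frac{a_t(Z)+b_t'X}{t\delta_t}.$$

Our path is

$$P_t=\frac{Q_t+t^2\delta_tC_t}{1+t^2\delta_t}.$$

Let $f=g(Z)+\gamma'X$ with $g$ bounded. By (2) for $Q_t$, and because the signs are centered, orthonormal, and independent of $Z$ under $C_t$,

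$$\int f\cdot(Y-\mathbf D'\theta_t)\,dQ_t=t\big(\mathbb E[ga_t]+\gamma'b_t\big)=-t^2\delta_t\int f\cdot(Y-\mathbf D'\theta_t)\,dC_t.$$

So $Y-\mathbf D'\theta_t$ is partially mean-zero under $P_t$. Condition (a) holds by the choice of $\theta_t$.

For (b), note that $(\sqrt{1+ts_t}-1)/t=s_t/(1+\sqrt{1+ts_t})\to s/2$ in $L^2(P)$. This is (b) for $Q_t$. It carries over to $P_t$ because

$$\int\big(\sqrt{dP_t}-\sqrt{dQ_t}\big)^2\le\int|dP_t-dQ_t|\le2t^2\delta_t=o(t^2).$$

For (c), note that $dQ_t/dP\to1$ uniformly. Under $C_t$, the vector $X$ is bounded, $(\mathbf D,Z)$ has a fixed law with finite second moments, and $t^2\delta_t\int(Y-\mathbf D'\theta_t)^2\,dC_t\le\delta_t$. So $t^2\delta_tC_t$ contributes $o(1)$ to every moment in (c). The path is therefore regular.

*Step 3: No path is less favorable.* This step is the standard one. Take any regular path, now writing $h$ and $s$ for its velocity and score. If $q\in L^2(P)$ and $\mathbb E_t[q^2]=O(1)$, then

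$$\frac{\mathbb E_t[q]-\mathbb E[q]}{t}=\int\frac{\sqrt{dP_t}-\sqrt{dP}}{t}\cdot q\big(\sqrt{dP_t}+\sqrt{dP}\big)\to\mathbb E[qs],\tag{3}$$

as in Ibragimov and Has'minskii (1981, Section I.7). To verify this along a sequence $t\downarrow0$, take densities with respect to a dominating probability measure. The first factor converges in $L^2$ by (b). The second is bounded in $L^2$ and converges in measure to $2q\sqrt{dP}$, so it converges weakly.

Let $f$ be a bounded function of $Z$ or a coordinate of $X$. The model gives $\mathbb E_t[fU]=\mathbb E_t[f\mathbf D'](\theta_t-\theta_0)$. Also $\mathbb E_t[f\mathbf D']\to\mathbb E[f\mathbf D']$, by (3) in the first case and by (c) in the second. Dividing by $t$ and applying (3) with $q=fU$ shows that $sU-h'\mathbf D$ is partially mean-zero. By Lemma 2.2, so is $(s-h'S)U$. Applying (1) with $f=\Upsilon^\star$ gives $\mathbb E[Ss]=Jh$. Hence, by Cauchy–Schwarz,

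$$(c'h)^2=\big(\mathbb E[c'J^{-1}S\,s]\big)^2\le c'J^{-1}c\;\mathbb E[s^2].$$

The path from Step 2 with $h=J^{-1}c$ gives equality, so the bound is $J^{-1}$.

Finally, $\sqrt N(\hat\theta^\star_N-\theta_0)=(J+o_p(1))^{-1}N^{-1/2}\sum_iS_i$ by Lemma 2.2 and the law of large numbers. The central limit theorem gives the limit $\mathcal N(0,J^{-1})$. □

**Theorem 3.2** (restated)**.** *Under (i)–(iii): (1) $\hat\theta_N$ and $\hat\theta_{0,N}$ are asymptotically equivalent and normal with variance $V$; (2) $V=V^\star$ if $\Upsilon_0=\Upsilon^\star$; (3) $\hat V_N\xrightarrow{p}V$.*

*Proof.* Write

$$\Delta_i=\hat\Upsilon_i-\Upsilon_0(\mathbf Z_i),\qquad \psi_i=\Upsilon_0(\mathbf Z_i)U_i,\qquad A_i=\Upsilon_0(\mathbf Z_i)\mathbf D_i',\qquad \hat A_i=\hat\Upsilon_i\mathbf D_i'.$$

By Cauchy–Schwarz, and by conditioning on $\mathbf Z_i$ and the training data, respectively,

$$\mathbb E\|\hat A_i-A_i\|\le r_N\|\mathbf D\|_2,\qquad \mathbb E\|\Delta_iU_i\|^2\le Mr_N^2.\tag{4}$$

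*Part (1).* The first bound and the law of large numbers give $\hat G\xrightarrow{p}G$. Given the data outside a fold, the terms $\Delta_iU_i$ in that fold are independent, and they have mean zero by (1). Summing over folds, $\|N^{-1/2}\sum_i\Delta_iU_i\|_2\le K\sqrt M\,r_N\to0$. The $\psi_i$ are i.i.d. with variance $\Omega$ and, again by (1), mean zero. Therefore, with probability tending to one,

$$\sqrt N(\hat\theta_N-\theta_0)=\hat G^{-1}\frac1{\sqrt N}\sum_i(\psi_i+\Delta_iU_i)=G^{-1}\frac1{\sqrt N}\sum_i\psi_i+o_p(1).$$

The estimator $\hat\theta_{0,N}$ is the case $\Delta_i=0$, so it has the same expansion. The central limit theorem finishes this part.

*Part (2).* By (ii), $UX$ and $S$ are square-integrable, so Assumption 2.1 holds. Lemma 2.2 gives $G=\Omega=J$. Thus $V=J^{-1}$, which is the bound by Theorem 3.1.

*Part (3).* Let $\Psi$ and $\hat\Psi$ be the matrices whose $i$th columns are $N^{-1/2}$ times

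$$\psi_i\qquad\text{and}\qquad\hat\Upsilon_i(Y_i-\mathbf D_i'\hat\theta_N)=\psi_i+\Delta_iU_i-\hat A_i(\hat\theta_N-\theta_0),$$

respectively. Then $\Psi\Psi'\xrightarrow{p}\Omega$ and $\hat\Psi\hat\Psi'=\hat\Omega$, so it suffices to show that $\|\hat\Psi-\Psi\|\xrightarrow{p}0$. By the triangle inequality,

$$\|\hat\Psi-\Psi\|\le\Big(\frac1N\sum_i\|\Delta_iU_i\|^2\Big)^{1/2}+\sqrt N\|\hat\theta_N-\theta_0\|\cdot\frac1N\Big(\sum_i\|\hat A_i\|^2\Big)^{1/2}.$$

The first term is $o_p(1)$ by (4), and $\sqrt N\|\hat\theta_N-\theta_0\|=O_p(1)$ by part (1). For the last factor we truncate, as in the Marcinkiewicz–Zygmund law of large numbers:

$$\|\hat A_i\|\le N^{1/4}+\big(\|A_i\|-N^{1/4}\big)_++\|\hat A_i-A_i\|.$$

Bounding the $\ell^2$ norm over $i$ of the last two terms by their $\ell^1$ norm gives

$$\mathbb E\left[\frac1N\Big(\sum_i\|\hat A_i\|^2\Big)^{1/2}\right]\le N^{-1/4}+\mathbb E\big(\|A_1\|-N^{1/4}\big)_++r_N\|\mathbf D\|_2\to0,$$

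since $A_1$ is integrable. Hence $\hat\Omega\xrightarrow{p}\Omega$ and $\hat V_N\xrightarrow{p}V$. □
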